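\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}

\title{\bf Poisson Isoperimetry and Size Biased Couplings for Integer Valued Self-Bounding Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z$ be an integer valued self-bounding function of independent random variables, and let $\lambda_k$ be the mean of the Poisson variable that is at least $k$ with the same probability as $Z$. We prove that $\lambda_1\ge\lambda_2\ge\cdots$, and that up to weak limits this is the only restriction on the law of $Z$. In particular, if $Z$ has nonzero mean, it has a size biased coupling with $Z\le Z^s\le Z+1$. The main step is a sharp isoperimetric inequality valid for all product measures. We give applications to local dependence and to patterns in random permutations.
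\end{abstract}

\section{Introduction}

This paper determines, up to weak limits, all possible distributions of an integer valued self-bounding function, and shows that each nonzero one has a bounded size biased coupling. Recall that if $Z\ge 0$ has mean $\mu\in(0,\infty)$, then $Z^s$ has the $Z$ size biased distribution when
\[
\E[Zf(Z)]=\mu\,\E[f(Z^s)]
\]
for all bounded measurable $f$. A function $Z$ of independent random variables $X_1,\dots,X_n$ is \emph{self-bounding} if for each $i$ there is a function $Z_i$ of $(X_j)_{j\ne i}$ such that
\begin{equation}\label{sb}
0\le Z-Z_i\le 1\qquad\text{and}\qquad \sum_{i=1}^n (Z-Z_i)\le Z .
\end{equation}
The basic examples are Talagrand's \emph{configuration functions}. Here each $T\subset\{1,\dots,n\}$ is declared good or bad according to the values $(X_i)_{i\in T}$, the empty set and all subsets of a good set are good, and $Z$ is the largest size of a good set. One obtains (\ref{sb}) by letting $Z_i$ be the largest size of a good set that omits $i$. The length of the longest increasing subsequence, the number of distinct values in a sample, the rank of a family of independent random vectors and the matching number of a graph with independent edges are all of this form.

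Ghosh and Goldstein \cite{GG} discovered that a bounded coupling of $Z$ and $Z^s$ forces concentration. Ghosh and I\c{s}lak \cite{GI} extended this to random vectors, and Arratia and Baxendale \cite{AB} obtained tails of Poisson type. The couplings are usually built by hand for each model, as in \cite{BGI} and \cite{CGJ}; conditions for their existence in terms of the density are studied in \cite{AJ}. For configuration functions, concentration was proved by other means. Talagrand \cite{T95} showed that if $M$ is a median, then
\begin{equation}\label{tal}
\PP(Z\ge M+t)\le 2e^{-t^2/(4(M+t))},\qquad \PP(Z\le M-t)\le 2e^{-t^2/(4M)} .
\end{equation}
Boucheron, Lugosi and Massart \cite{BLM} proved that the moment generating function of a self-bounding function is at most that of a Poisson variable with the same mean, and Devroye and Lugosi \cite{DL} gave local tail bounds under uniform measures on finite product spaces.

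Thus the coupling approach and the functional approach both point to the Poisson distribution as the extreme case. In Gaussian space, the analogous role of the normal distribution is explained by the isoperimetric theorem of Borell \cite{Bor} and Sudakov and Tsirelson \cite{ST}, which compares probabilities directly and with no loss. We prove a theorem of this kind for general product spaces. It says that among events of a given probability which have at most $k$ pivotal coordinates at each point, the smallest boundary is approached by the event that at least $k$ out of many rare trials succeed. The description of the possible distributions, optimal tail bounds from any quantile, and the coupling all follow from it.

Section \ref{main} contains the statements, a comparison with earlier inequalities and the extremal examples. The proofs are in Section \ref{proofs}. In Section \ref{apps} we turn to locally dependent events and to patterns in random permutations.

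\section{Main results}\label{main}

Throughout, $X_1,\dots,X_n$ are independent random variables with values in arbitrary measurable spaces, and all functions and events are measurable. We write $\ind(A)$ for the indicator of $A$, and $N_\lambda$ for a Poisson variable with mean $\lambda$, where $N_0=0$ and $N_\infty=\infty$. For each integer $k\ge1$, the map $\lambda\mapsto\PP(N_\lambda\ge k)$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,1]$. For vectors, $\mathbf{x}\prec\mathbf{y}$ means strict inequality in every coordinate, and $\mathbf{1}=(1,\dots,1)$.

\begin{theorem}\label{iso}
Let $A$ be an event determined by $X_1,\dots,X_n$. For each $i$, let $A_i\subset A$ be an event determined by $(X_j)_{j\neq i}$, and set $h=\sum_{i=1}^n\ind(A\setminus A_i)$. Suppose that $\PP(A)=\PP(N_\lambda\ge k)$ for an integer $k\ge1$ and some $\lambda\in(0,\infty)$. Then
\begin{equation}\label{isoineq}
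\E[\max(h,k)\,\ind(h\ge1)]\ \ge\ k\,\PP(N_\lambda=k).
\end{equation}
In particular, if $h\le k$ almost surely, then
\begin{equation}\label{isobd}
\PP(h\ge1)\ \ge\ \PP(N_\lambda=k).
\end{equation}
For every $k$ and $\lambda$, these are the best bounds that do not depend on $n$.
\end{theorem}

When the $X_i$ take countably many values, one may choose each $A_i$ as large as possible. Then at a point of $A$, $h$ counts the pivotal coordinates, namely those that can be changed so as to leave $A$, and $\{h\ge1\}$ is the inner vertex boundary of $A$. No monotonicity of $A$ is assumed.

For a random variable $Z$ with values in $\{0,1,2,\dots\}$, define $\lambda_k=\lambda_k(Z)\in[0,\infty]$ by
\[
\PP(Z\ge k)=\PP(N_{\lambda_k}\ge k),\qquad k=1,2,\dots .
\]

\begin{theorem}\label{char}
If $Z$ is an integer valued self-bounding function, then
\begin{equation}\label{mono}
\lambda_1\ge\lambda_2\ge\lambda_3\ge\cdots .
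\end{equation}
Equivalently, whenever $k\ge1$ and $\PP(Z\ge k)=\PP(N_\lambda\ge k)$, we have
\begin{equation}\label{tails}
\begin{aligned}
\PP(Z\ge j)&\le\PP(N_\lambda\ge j)&&\text{for all integers } j\ge k,\\
\PP(Z\le j)&\le\PP(N_\lambda\le j)&&\text{for all integers } j<k .
\end{aligned}
\end{equation}
Conversely, every distribution on $\{0,1,2,\dots\}$ that satisfies (\ref{mono}) is a weak limit of distributions of configuration functions of i.i.d.\ variables.
\end{theorem}

Condition (\ref{mono}) is preserved under weak limits. It therefore describes exactly the closure of the set of distributions of integer valued self-bounding functions, and also that of configuration functions. Our first corollary shows that the univariate hypothesis of \cite{GG} and \cite{GI} holds throughout this class, with constant one.

\begin{corollary}\label{coupling}
Let $Z$ be an integer valued self-bounding function with mean $\mu\in(0,\infty)$. Then $Z$ and $Z^s$ can be coupled so that $Z\le Z^s\le Z+1$. Consequently,
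\begin{equation}\label{hazard}
\PP(Z\ge k+1)\le\frac{\mu}{k+1}\,\PP(Z\ge k),\qquad k=0,1,2,\dots .
\end{equation}
\end{corollary}

The next one bounds orthant probabilities, with no dependence on the dimension.

\begin{corollary}\label{multi}
Let $\mathbf{W}=(W_1,\dots,W_m)$, where each $W_l$ is an integer valued self-bounding function of $X_1,\dots,X_n$. Let $\mathbf{t}\in\mathbb{Z}^m$ with $k=\max_l t_l\ge1$, and define $\lambda$ by $\PP(\mathbf{W}\prec\mathbf{t})=\PP(N_\lambda<k)$. Then for all integers $j\ge0$,
\[
\PP(\mathbf{W}\prec\mathbf{t}+j\mathbf{1})\ge\PP(N_\lambda<k+j),\qquad
\PP(\mathbf{W}\prec\mathbf{t}-j\mathbf{1})\le\PP(N_\lambda<k-j).
\]
\end{corollary}

Talagrand's convex distance inequality \cite{T95} controls all weighted Hamming distances to a set at once. For weights that are indicators of sets of a fixed size, we get the following sharp version.

\begin{corollary}\label{hamming}
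Suppose that the $X_i$ take values in countable sets. For a nonempty subset $C$ of the product space, let $d_T(\mathbf{X},C)=\min_{\mathbf{y}\in C}|\{i\in T:X_i\ne y_i\}|$. If $1\le k\le j\le n$ and $\PP(\mathbf{X}\in C)\ge\PP(N_\lambda<k)$, then
\[
\PP\Big(\max_{|T|=j}d_T(\mathbf{X},C)>j-k\Big)\le\PP(N_\lambda\ge j).
\]
\end{corollary}

\begin{remark}
The principle that a set with few pivotal coordinates has a large boundary is due to Margulis \cite{Mar}. Talagrand \cite{T93} strengthened it to a lower bound on $\E\sqrt h$ on the discrete cube, and this line was continued in \cite{BG}, \cite{TZ}, \cite{KP} and \cite{EG}. Without a constraint on $h$, vertex isoperimetry was studied by Harper for the uniform cube \cite{H66} and for large alphabets \cite{H99}. Inequality (\ref{isobd}) gives the exact constant under the constraint $h\le k$, over all product measures and for every $k$ and $\PP(A)$. If $\PP(A)=q$ is fixed and $k\to\infty$, its right side is asymptotic to $\varphi(\Phi^{-1}(q))/\sqrt{k}$, where $\varphi\circ\Phi^{-1}$ is the Gaussian isoperimetric profile.
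\end{remark}

\begin{remark}
For sums of independent indicators, (\ref{mono}) is a classical consequence of Newton's inequalities. In general it is strictly stronger than both Corollary \ref{coupling} and the moment generating function bound of \cite{BLM}. Indeed, let $Z$ take the values $0,1,2$ with probabilities $1/2,1/3,1/6$. Then $Z^s=\min(Z+1,2)$ is a size biased coupling bounded by one, which implies the Poisson bound on the moment generating function. However, $\lambda_1=\log 2$ and $\PP(N_{\log2}\ge2)=(1-\log2)/2<1/6$. So no self-bounding function has this distribution.
\end{remark}

\begin{remark}
We do not prove analogues of Theorem \ref{char} or Corollary \ref{coupling} for real valued self-bounding functions. We also leave open whether the vector in Corollary \ref{multi} always has the bounded directional couplings considered in \cite{GI}.
\end{remark}

We close the section with the extremal examples. Let $X_1,\dots,X_n$ be i.i.d.\ Bernoulli variables and $A=\{\sum_j X_j\ge k\}$, with the success probability chosen so that $\PP(A)=\PP(N_\lambda\ge k)$. Taking $A_i=\{\sum_{j\ne i}X_j\ge k\}$ gives $h=k\,\ind(\sum_jX_j=k)$. As $n\to\infty$ the sum converges in distribution to $N_\lambda$, so equality is approached in (\ref{isoineq}) and (\ref{isobd}). It is also approached in Corollary \ref{hamming}, with $C$ the complement of $A$.

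Now let $\lambda_1\ge\lambda_2\ge\cdots$ in $[0,\infty]$ be given, and let $X_1,\dots,X_n$ be uniform on $(0,n)$. Call $T$ good if $X_i\le\lambda_{|T|}$ for all $i\in T$. Since the $\lambda_k$ are nonincreasing, subsets of good sets are good. The resulting configuration function is at least $k$ exactly when at least $k$ of the $X_i$ are at most $\lambda_k$, and the probability of this tends to $\PP(N_{\lambda_k}\ge k)$. This proves the converse part of Theorem \ref{char}.

\section{Proofs}\label{proofs}

We follow the plan of Bobkov's proof of the Gaussian isoperimetric inequality \cite{Bob}, in the martingale form used by Barthe and Maurey \cite{BM}. That is, we look for a function of the conditional probability of $A$ and of its discrete gradient which increases on average as the coordinates are revealed. The new ingredient is the function itself. It is defined by optimizing over sums of independent indicators, and is analyzed through first order conditions, in the spirit of Hoeffding \cite{Hoe}.

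Fix $k\ge1$. For $\ell\ge0$, $\bv\in[0,1]^\ell$ and $\lambda\in[0,\infty)$, let
\[
S=N_\lambda+\xi_1+\dots+\xi_\ell ,
\]
where the summands are independent and $\xi_i$ is Bernoulli with mean $v_i$. Put
\[
G=G(\bv,\lambda)=\PP(S\ge k),\qquad p=\PP(S=k-1),\qquad p_i=\PP(S-\xi_i=k-1),
\]
and for real $r$ let
\[
L(\bv,\lambda,r)=\E(S-k)_+-r\,\E(S-k).
\]
Note that $L$ is affine in $r$, and that $G$ and $L$ extend to entire functions of their arguments. The derivative of $\E f(S)$ in $\lambda$ is $\E[f(S+1)-f(S)]$, and its derivative in $v_i$ is the same expression with $S-\xi_i$ in place of $S$. Since $\PP(S-\xi_i\ge k)=G-v_ip_i$, we get
\begin{equation}\label{der}
\frac{\partial G}{\partial\lambda}=p,\qquad
\frac{\partial G}{\partial v_i}=p_i,\qquad
\frac{\partial L}{\partial\lambda}=G-r,\qquad
\frac{\partial L}{\partial v_i}=G-r-v_ip_i .
\end{equation}
The size bias identities $\E[N_\lambda f(S)]=\lambda\E f(S+1)$ and $\E[\xi_if(S)]=v_i\E f(S-\xi_i+1)$ give
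\begin{equation}\label{cov}
L(\bv,\lambda,G)=\mathrm{Cov}\big(S,\ind(S\ge k)\big)=\lambda p+\sum_{i=1}^\ell v_i(1-v_i)p_i .
\end{equation}

For $0<q<1$, let $\mathcal{M}_\ell(q)$ be the set of $(\bv,\lambda)\in[0,1]^\ell\times[0,\infty)$ with $G(\bv,\lambda)=q$, and define $\lambda^*(q)$ by $\PP(N_{\lambda^*(q)}\ge k)=q$. The set $\mathcal{M}_\ell(q)$ contains $(\mathbf{0},\lambda^*(q))$, and it is compact because $\lambda\le\lambda^*(q)$ on it. Moreover $p>0$ on $\mathcal{M}_\ell(q)$, because the support of $S$ is an interval of integers. For $\bd\in[0,\infty)^\ell$, define
\begin{align*}
F(q,\bd)&=\max_{(\bv,\lambda)\in\mathcal{M}_\ell(q)}\big\{\bv\cdot\bd+L(\bv,\lambda,q)\big\},\\
B(q,\bd)&=\max\big\{\|\bd\|_1,\ k\|\bd\|_\infty,\ F(q,\bd)\big\}.
\end{align*}
The same letters are used for all $\ell$, and the norms of the empty vector $\emptyset$ are zero. The function $B$ is nondecreasing in each $d_i$. By the compactness just noted, it is upper semicontinuous and locally bounded on $(0,1)\times[0,\infty)^\ell$. From (\ref{cov}) we have
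\begin{equation}\label{start}
B(q,\emptyset)=\lambda^*(q)\,\PP(N_{\lambda^*(q)}=k-1)=k\,\PP(N_{\lambda^*(q)}=k).
\end{equation}
Also, (\ref{cov}) and the Cauchy-Schwarz inequality give
\begin{equation}\label{finish}
B(q,\bd)\le\max\{\|\bd\|_1,k\|\bd\|_\infty\}+\sqrt{(\lambda^*(q)+\ell)\,q(1-q)} .
\end{equation}
For fixed $\ell$, the square root tends to zero as $q\to0$. It does so as $q\to1$ as well, since $\lambda\PP(N_\lambda<k)\to0$ as $\lambda\to\infty$.

The first lemma is the core of the argument. We write $(\bd,D)$ for the vector $\bd$ with an extra coordinate $D$ appended.

\begin{lemma}\label{tangent}
Let $0<q\le q+D<1$ and $\bd\in[0,\infty)^\ell$.
\begin{itemize}
\item[i.] For every $(\bv,\lambda)\in\mathcal{M}_\ell(q)$,
\[
\bv\cdot\bd+L(\bv,\lambda,q+D)\le B\big(q+D,(\bd,D)\big).
\]
\item[ii.] If $F(q,\bd)>\|\bd\|_1$, then every maximizer in the definition of $F(q,\bd)$ has $\lambda>0$.
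\end{itemize}
\end{lemma}

\begin{proof}
Let $U=\bv\cdot\bd+L(\bv,\lambda,q+D)$. It is enough to consider a point $(\bv,\lambda)$ at which $U$ is maximal over $\mathcal{M}_\ell(q)$. By (\ref{cov}),
\begin{equation}\label{U}
U=kD+\lambda(p-D)+\sum_{i=1}^\ell v_i\big[d_i-D+(1-v_i)p_i\big].
\end{equation}
Since $p>0$, the implicit function theorem allows us to vary one coordinate $v_i$ and adjust $\lambda$ so that $G$ remains equal to $q$. By (\ref{der}), along this curve $d\lambda/dv_i=-p_i/p$, and the derivative of $U$ is
\[
\tau_i=d_i-D+\Big(\frac Dp-v_i\Big)p_i .
\]
If $v_i>0$, a small decrease of $v_i$ is always feasible. Indeed, $G$ is nondecreasing in $v_i$, so the adjustment does not decrease $\lambda$. If $v_i<1$ and $\lambda>0$, a small increase of $v_i$ is feasible. Maximality therefore gives
\begin{equation}\label{kkt}
\tau_i\ge0\ \text{ if } v_i>0,\qquad\quad \tau_i\le0\ \text{ if } v_i<1\text{ and }\lambda>0 .
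\end{equation}
There are three cases, one for each term in the definition of $B$.

\medskip
\emph{Case 1: $\lambda=0$.} Let $I=\{i:v_i>0\}$. Then $S=\sum_{i\in I}\xi_i$, and so
\[
\sum_{i\in I}(1-v_i)p_i=\sum_{i\in I}\PP(\xi_i=0,\,S=k-1)=(|I|-k+1)\,p .
\]
Using (\ref{U}), this identity and (\ref{kkt}) in turn,
\begin{align*}
\sum_{i\in I}d_i+D-U&=\sum_{i\in I}(1-v_i)(d_i-D-v_ip_i)+(|I|-k+1)D\\
&=\sum_{i\in I}(1-v_i)\tau_i\ \ge\ 0 .
\end{align*}
Hence $U\le\|(\bd,D)\|_1$. Taking $D=0$, this also proves part ii.

\medskip
\emph{Case 2: $\lambda>0$ and $D\ge p$.} If $v_i<1$, the bracket in (\ref{U}) is at most $\tau_i$, which is nonpositive by (\ref{kkt}). Let $J=\{i:v_i=1\}$. Since $q<1$, we have $|J|<k$, and therefore
\[
U\le(k-|J|)D+\sum_{i\in J}d_i\le k\|(\bd,D)\|_\infty .
\]

\medskip
\emph{Case 3: $\lambda>0$ and $D<p$.} Add to $S$ one more independent Bernoulli variable, with mean $w=D/p$. This increases $\PP(S\ge k)$ by $wp=D$, increases $\E(S-k)_+$ by $wq$, and increases $\E S$ by $w$. Thus $((\bv,w),\lambda)\in\mathcal{M}_{\ell+1}(q+D)$ and
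\[
L\big((\bv,w),\lambda,q+D\big)=L(\bv,\lambda,q+D)-wD .
\]
It follows that
\[
U=(\bv,w)\cdot(\bd,D)+L\big((\bv,w),\lambda,q+D\big)\le F\big(q+D,(\bd,D)\big).\qedhere
\]
\end{proof}

Lemma \ref{tangent} accounts for an upward jump of $q$ that occurs with infinitesimal probability. We integrate it to handle an arbitrary distribution.

\begin{lemma}\label{step}
Let $0<a\le b<1$, and let $(Y,\bd)$ be a random element of $[a,b]\times[0,1]^\ell$. Then
\[
B(\E Y,\E\bd)\le\E\,B\big(Y,(\bd,Y-a)\big).
\]
\end{lemma}

\begin{proof}
Assume first that $(Y,\bd)$ takes finitely many values. Realize it as a left continuous step function $(Y(s),\bd(s))$ on $(0,1]$ under Lebesgue measure, with $Y(s)$ nondecreasing. Set
\[
q(s)=\frac1s\int_0^sY(u)\,du,\qquad \be(s)=\frac1s\int_0^s\bd(u)\,du,
\]
\[
\psi(s)=s\,B\big(q(s),\be(s)\big),\qquad R(s)=B\big(Y(s),(\bd(s),Y(s)-a)\big),
\]
and $\psi(0)=0$. We must show that $\psi(1)\le\int_0^1R(u)\,du$. We claim that for each $s\in(0,1]$,
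\begin{equation}\label{dini}
\psi(s-t)\ge\psi(s)-tR(s)-o(t)\qquad\text{as } t\downarrow0 .
\end{equation}
Take $t$ so small that $(Y,\bd)$ is constant on $[s-t,s]$. Suppose that $B(q(s),\be(s))=\|\be(s)\|$, where $\|\cdot\|$ is one of the two norms $\|\cdot\|_1$ and $k\|\cdot\|_\infty$. Then
\[
\psi(s-t)\ge\|s\be(s)-t\bd(s)\|\ge\psi(s)-t\|\bd(s)\|\ge\psi(s)-tR(s).
\]

Otherwise $B(q(s),\be(s))=F(q(s),\be(s))>\|\be(s)\|_1$. Let $(\bv,\lambda)$ be a maximizer for $F(q(s),\be(s))$. We have $\lambda>0$ by Lemma \ref{tangent}(ii). Since $p>0$ and $q(s-t)=q(s)+O(t)$, for small $t$ there is a positive $\lambda'=\lambda+O(t)$ with $G(\bv,\lambda')=q(s-t)$. By (\ref{der}), the derivative of $L(\bv,\cdot,q(s-t))$ is $O(t)$ between $\lambda$ and $\lambda'$. Using $(\bv,\lambda')$ as a competitor for $F(q(s-t),\be(s-t))$, and then the fact that $L$ is affine in its last argument, we obtain
\begin{align*}
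\psi(s-t)&\ge(s-t)\big[\bv\cdot\be(s-t)+L(\bv,\lambda,q(s-t))\big]-O(t^2)\\
&=\int_0^{s-t}\big[\bv\cdot\bd(u)+L(\bv,\lambda,Y(u))\big]\,du-O(t^2)\\
&=\psi(s)-t\big[\bv\cdot\bd(s)+L(\bv,\lambda,Y(s))\big]-O(t^2).
\end{align*}
As $Y$ is nondecreasing and at least $a$, the number $D=Y(s)-q(s)$ lies in $[0,Y(s)-a]$. By Lemma \ref{tangent}(i) and the monotonicity of $B$, the last bracket is at most $R(s)$. This proves (\ref{dini}).

For $\delta>0$, the function $\psi(s)-\int_0^sR(u)\,du-\delta s$ is upper semicontinuous on $[0,1]$, so it attains its maximum. By (\ref{dini}), it cannot do so at any $s>0$. Comparing its values at $1$ and $0$ and letting $\delta\to0$ gives $\psi(1)\le\int_0^1R(u)\,du$.

In general, replace $(Y,\bd)$ by its conditional expectations with respect to finite partitions of $[a,b]\times[0,1]^\ell$ whose mesh tends to zero. These have the same mean as $(Y,\bd)$, take values in the same box, and converge to $(Y,\bd)$. Since $B$ is upper semicontinuous and bounded on compact sets, the result follows from the reverse Fatou lemma.
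\end{proof}

\noindent\textbf{Proof of Theorem \ref{iso}.} Fix $\varepsilon\in(0,1/2)$, and let
\[
f=\varepsilon+(1-2\varepsilon)\ind(A),\qquad f_i=\varepsilon+(1-2\varepsilon)\ind(A_i).
\]
With $\mathcal{F}_j=\sigma(X_1,\dots,X_j)$, define for $0\le j\le n$
\[
Y_j=\E[f\mid\mathcal{F}_j],\qquad \bd^j=\big(\E[f-f_i\mid\mathcal{F}_j]\big)_{i=1}^j\in[0,1]^j .
\]
Let $j\ge1$. Since $f_j$ does not involve $X_j$, independence shows that $a_j=\E[f_j\mid\mathcal{F}_j]$ is $\mathcal{F}_{j-1}$ measurable. We have $\varepsilon\le a_j\le Y_j\le1-\varepsilon$, and the last coordinate of $\bd^j$ is $Y_j-a_j$. Given $\mathcal{F}_{j-1}$, the variable $Y_j$ has mean $Y_{j-1}$, and the first $j-1$ coordinates of $\bd^j$ have mean $\bd^{j-1}$. So Lemma \ref{step}, applied conditionally, gives
\[
B(Y_{j-1},\bd^{j-1})\le\E\big[B(Y_j,\bd^j)\mid\mathcal{F}_{j-1}\big].
\]
Taking expectations and iterating, $B(\E f,\emptyset)\le\E B(f,\bd^n)$.

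Now let $\varepsilon\to0$. By (\ref{start}), the left side tends to $k\PP(N_\lambda=k)$. On the right side $f\in\{\varepsilon,1-\varepsilon\}$, $\|\bd^n\|_1\le h$ and $\|\bd^n\|_\infty\le\ind(h\ge1)$. By (\ref{finish}), its upper limit is at most $\E[\max(h,k)\ind(h\ge1)]$. This proves (\ref{isoineq}), and (\ref{isobd}) follows. Optimality was shown at the end of Section \ref{main}. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{char}.} Since $Z$ is integer valued, (\ref{sb}) remains true when $Z_i$ is replaced by $\lceil Z_i\rceil$. We may thus assume that $Z-Z_i\in\{0,1\}$. Fix $k\ge1$. The inequality $\lambda_{k+1}\le\lambda_k$ is trivial if $\lambda_k$ is $0$ or $\infty$. Otherwise apply Theorem \ref{iso} with $A=\{Z\ge k\}$ and $A_i=\{Z_i\ge k\}$. We have $h=0$ unless $Z=k$, and in that case $h=\sum_i(Z-Z_i)\le k$. By (\ref{isobd}), $\PP(Z=k)\ge\PP(N_{\lambda_k}=k)$. Subtracting this from $\PP(Z\ge k)=\PP(N_{\lambda_k}\ge k)$ gives
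\[
\PP(Z\ge k+1)\le\PP(N_{\lambda_k}\ge k+1),
\]
that is, $\lambda_{k+1}\le\lambda_k$. The two lines of (\ref{tails}) say that $\lambda_j\le\lambda_k$ for $j\ge k$, and that $\lambda_{j+1}\ge\lambda_k$ for $0\le j<k$. The converse was proved at the end of Section \ref{main}. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{coupling}.} Let $P_j=\PP(Z\ge j)$. We first show that
\begin{equation}\label{stoch}
\E[Z\,\ind(Z\ge k+1)]\le\mu P_k,\qquad k\ge0 .
\end{equation}
This is clear if $q=P_k$ is $0$ or $1$. Otherwise $k\ge1$, and the left side minus the right side equals
\[
kP_{k+1}+(1-q)\sum_{j>k}P_j-q\sum_{j=1}^kP_j .
\]
Let $\lambda=\lambda_k$. By (\ref{tails}), this expression does not decrease when every $P_j$ is replaced by $\PP(N_\lambda\ge j)$. It then becomes $\E[N_\lambda\ind(N_\lambda\ge k+1)]-\lambda\PP(N_\lambda\ge k)=0$. This proves (\ref{stoch}), and (\ref{hazard}) is an immediate consequence.

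Inequality (\ref{stoch}) says that $Z^s$ is stochastically smaller than $Z+1$. It is stochastically larger than $Z$, since $Z$ has nonnegative covariance with each $\ind(Z\ge k)$. The quantile coupling of $Z$ and $Z^s$ therefore satisfies $Z\le Z^s\le Z+1$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{multi}.} Let $W_{l,i}$ be the functions associated with $W_l$ in (\ref{sb}), and put
\[
Z=\max_l\,(W_l+k-t_l),\qquad Z_i=\max_l\,(W_{l,i}+k-t_l).
\]
If $l$ attains the first maximum, then $0\le Z-Z_i\le W_l-W_{l,i}$ for all $i$, and $W_l\le Z$. So $Z$ is self-bounding. Since $\{\mathbf{W}\prec\mathbf{t}\pm j\mathbf{1}\}=\{Z<k\pm j\}$, the result follows from (\ref{tails}). \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{hamming}.} Call $T$ good if every $\mathbf{y}\in C$ agrees with $\mathbf{X}$ in fewer than $k$ coordinates of $T$, and let $Z$ be the corresponding configuration function. If $Z\ge k$, then $\mathbf{X}\notin C$. Hence $\lambda_k(Z)\le\lambda$, and so $\lambda_j(Z)\le\lambda$ by (\ref{mono}). The event in the statement is $\{Z\ge j\}$. \hfill$\square$

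\section{Two applications}\label{apps}

We now return to two settings treated in \cite{GI}, local dependence and random permutations. In both, the results above give lower bounds on the mass near a given level, which do not follow from the usual tail estimates.

\subsection{Local dependence}

Let $\{E_\alpha\}$ be a finite family of events. Suppose that $E_\alpha$ is determined by $(X_i)_{i\in\mathcal{V}_\alpha}$, where $1\le|\mathcal{V}_\alpha|\le r$, and let $W=\sum_\alpha\ind(E_\alpha)$.

\begin{theorem}\label{local}
In this setting, the following hold for $\lambda\in(0,\infty)$.
\begin{itemize}
\item[i.] Suppose that $\PP(W=0)=\PP(N_\lambda\le r-1)$. Then with probability at least $\PP(N_\lambda\le r)$, some index $i$ belongs to $\mathcal{V}_\alpha$ for every event $E_\alpha$ that occurs. This bound is best possible for all $r$ and $\lambda$.
\item[ii.] Suppose that each index belongs to at most $b$ of the sets $\mathcal{V}_\alpha$. If $t\ge1$ is an integer and $\PP(W\ge t)=\PP(N_\lambda\ge rt)$, then
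\[
\PP(t\le W<t+b)\ge\PP(N_\lambda=rt).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $W^{(i)}$ count the events $E_\alpha$ that occur and have $i\notin\mathcal{V}_\alpha$. Take $A=\{W\ge t\}$ and $A_i=\{W^{(i)}\ge t\}$. On $A$, choose $t$ events that occur. Then $A_i$ holds for every $i$ outside the union of their index sets, so $h\le rt$ and (\ref{isobd}) applies with $k=rt$.

In part ii, $h\ge1$ implies $t\le W<t+b$. In part i we take $t=1$, and the event in question is the disjoint union of $\{W=0\}$ and $\{h\ge1\}$. For optimality, use the Bernoulli example of Section \ref{main} with $k=r$, and the events $\{X_i=1\text{ for all }i\in\mathcal{V}\}$ for all sets $\mathcal{V}$ of size $r$.
\end{proof}

Part i needs no bound on the number of events or on their overlaps. For instance, consider a random graph with independent edges and arbitrary edge probabilities. If it is triangle free with probability $\PP(N_\lambda\le2)$, then with probability at least $\PP(N_\lambda\le3)$ it can be made triangle free by deleting at most one edge.

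\subsection{Patterns in permutations}

Let $X_1,\dots,X_n$ be independent real random variables with continuous, possibly different, distributions, and let $\pi$ be the permutation given by their ranks. When the distributions coincide, $\pi$ is uniform. The number of consecutive occurrences of a pattern of length $r$, studied in \cite{GI}, is covered by Theorem \ref{local}(ii) with $b=r$.

More can be said about pattern avoidance. A sequence avoids a pattern $\tau$ if none of its subsequences is in the same relative order as $\tau$. For patterns $\tau_1,\dots,\tau_m$ of length at least two, let $W_l$ be the length of the longest subsequence of $\pi$ that avoids $\tau_l$. The pattern $21$ gives the longest increasing subsequence.

\begin{theorem}\label{patterns}
The vector $\mathbf{W}=(W_1,\dots,W_m)$ satisfies the conclusion of Corollary \ref{multi}, and each $W_l$ satisfies (\ref{tails}) and has a size biased coupling with $W_l\le W_l^s\le W_l+1$. If the integer $M$ is a median of $W_l$, then for all integers $t\ge1$,
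\[
\PP(W_l\ge M+t)\le\PP(N_{M+1}\ge M+t),\qquad
\PP(W_l\le M-t)\le\PP(N_{M-1}\le M-t).
\]
\end{theorem}

\begin{proof}
Whether the subsequence indexed by $T$ avoids $\tau_l$ depends only on $(X_i)_{i\in T}$, and avoidance passes to subsequences. So $W_l$ is a configuration function with $1\le W_l\le n$, and the first assertions follow from Section \ref{main}. A Poisson variable with integer mean has its mean as a median; see \cite{Choi}. Therefore
\[
\PP(W_l\ge M+1)\le\tfrac12\le\PP(N_{M+1}\ge M+1),\qquad
\PP(W_l\ge M)\ge\tfrac12\ge\PP(N_{M-1}\ge M).
\]
Thus $\lambda_{M+1}(W_l)\le M+1$ and $\lambda_M(W_l)\ge M-1$, and (\ref{mono}) gives both bounds.
\end{proof}

The last argument applies to any integer valued self-bounding function with an integer median $M\ge1$. It replaces the right sides of (\ref{tal}) by Poisson tail probabilities.

\begin{thebibliography}{99}

\bibitem{AJ} S. Arenas-Velilla and E. Joly, On the links between Stein transforms and concentration inequalities for dependent random variables, arXiv:2211.13211.

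\bibitem{AB} R. Arratia and P. Baxendale, Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior, \emph{Probab. Theory Related Fields} 162 (2015), 411--429.

\bibitem{BM} F. Barthe and B. Maurey, Some remarks on isoperimetry of Gaussian type, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 419--434.

\bibitem{BGI} J. Bartroff, L. Goldstein and \"U. I\c{s}lak, Bounded size biased couplings, log concave distributions and concentration of measure for occupancy models, \emph{Bernoulli} 24 (2018), 3283--3317.

\bibitem{Bob} S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, \emph{Ann. Probab.} 25 (1997), 206--214.

\bibitem{BG} S. G. Bobkov and F. G\"otze, Discrete isoperimetric and Poincar\'e-type inequalities, \emph{Probab. Theory Related Fields} 114 (1999), 245--277.

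\bibitem{Bor} C. Borell, The Brunn-Minkowski inequality in Gauss space, \emph{Invent. Math.} 30 (1975), 207--216.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, A sharp concentration inequality with applications, \emph{Random Structures Algorithms} 16 (2000), 277--292.

\bibitem{Choi} K. P. Choi, On the medians of gamma distributions and an equation of Ramanujan, \emph{Proc. Amer. Math. Soc.} 121 (1994), 245--251.

\bibitem{CGJ} N. Cook, L. Goldstein and T. Johnson, Size biased couplings and the spectral gap for random regular graphs, \emph{Ann. Probab.} 46 (2018), 72--125.

\bibitem{DL} L. Devroye and G. Lugosi, Local tail bounds for functions of independent random variables, \emph{Ann. Probab.} 36 (2008), 143--159.

\bibitem{EG} R. Eldan and R. Gross, Concentration on the Boolean hypercube via pathwise stochastic analysis, \emph{Invent. Math.} 230 (2022), 935--994.

\bibitem{GG} S. Ghosh and L. Goldstein, Concentration of measures via size-biased couplings, \emph{Probab. Theory Related Fields} 149 (2011), 271--278.

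\bibitem{GI} S. Ghosh and \"U. I\c{s}lak, Multivariate concentration inequalities with size biased couplings, arXiv:1310.5448.

\bibitem{H66} L. H. Harper, Optimal numberings and isoperimetric problems on graphs, \emph{J. Combin. Theory} 1 (1966), 385--393.

\bibitem{H99} L. H. Harper, On an isoperimetric problem for Hamming graphs, \emph{Discrete Appl. Math.} 95 (1999), 285--309.

\bibitem{Hoe} W. Hoeffding, On the distribution of the number of successes in independent trials, \emph{Ann. Math. Statist.} 27 (1956), 713--721.

\bibitem{KP} J. Kahn and J. Park, An isoperimetric inequality for the Hamming cube and some consequences, \emph{Proc. Amer. Math. Soc.} 148 (2020), 4213--4224.

\bibitem{Mar} G. A. Margulis, Probabilistic characteristics of graphs with large connectivity, \emph{Problemy Peredachi Informatsii} 10 (1974), 101--108.

\bibitem{ST} V. N. Sudakov and B. S. Tsirelson, Extremal properties of half-spaces for spherically invariant measures, \emph{J. Soviet Math.} 9 (1978), 9--18.

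\bibitem{T93} M. Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, \emph{Geom. Funct. Anal.} 3 (1993), 295--314.

\bibitem{T95} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995), 73--205.

\bibitem{TZ} J.-P. Tillich and G. Z\'emor, Discrete isoperimetric inequalities and the probability of a decoding error, \emph{Combin. Probab. Comput.} 9 (2000), 465--479.

\end{thebibliography}

\end{document}
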